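# Tight Bounds for Equilibrium Computation in Discrete Preference Games with Few Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lolakapuri et al. (IJCAI '19) showed that equilibrium computation in discrete preference games is PLS-hard on unweighted networks with many strategies, and on weighted networks with constantly many strategies. We determine how much of this hardness remains when the network is unweighted and the number $k$ of strategies is small. Throughout, the weight $\alpha\in(1/2,1)$ that agents give to their own preferences is fixed.

For $k$ between a constant and a small power of the number $n$ of agents, the worst-case convergence time of best-response dynamics is $n^{\Theta(k^2)}$. The lower bound holds from a suitable start, whichever improving moves are chosen. For arbitrary algorithms, with the metric part of the input, the best exponent in the running time is $\Theta(k^2)$ if generic local search with a $b$-bit objective needs time exponential in $b$. Otherwise it is $o(k^2)$.

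Finally, let the distances be drawn independently and uniformly from $[1,2]$ after the network is fixed. For the same range of $k$ and a worst-case network, the longest best-response sequence then has length $n^{\Theta(k)}$ with high probability. Here the start and the order of moves may depend on the metric.

## 1 Introduction

People who choose a technology or a political position often weigh their own taste against the choices of their friends. Discrete preference games, introduced by Chierichetti, Kleinberg and Oren [2], model this with a social network of agents and a finite metric space of strategies. Each agent wants to be close both to a preferred strategy and to her neighbours. Repeated improving moves always lead to an equilibrium, but there may be very many of them.

Lolakapuri, Bhaskar, Narayanam, Parija and Dayama [12] gave efficient algorithms for tree metrics and products of paths, and proved two hardness results. In the first, the network is unweighted, but each agent brings two strategies of her own. In the second, there are only twelve strategies, but the edges carry large weights. Neither covers the setting closest to the motivation for the model: a large unweighted network choosing among a few alternatives. They also observed that polynomially bounded weights and distances give fast convergence. That argument needs the numbers to be integers, so it leaves open what happens for, say, random distances in $[1,2]$.

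Some positive results suggest that few strategies might make the problem easy. Ishizuka and Kamiyama [7] proved convergence in $O(n^2)$ steps for the discrete metric. Ganian, Hoang, Komusiewicz and Morawietz [5] used the weight reduction of Frank and Tardos [4] to show that many local search problems, including bounded-degree max-cut, are fixed-parameter tractable in the number of distinct weights. An unweighted game with $k$ strategies has fewer than $k^2$ distinct distances, so one might hope for running time $f(k)\,n^{O(1)}$.

One might also hope that noise helps. If every edge is perturbed independently, improving sequences have quasi-polynomial length in max-cut [3] and in network coordination games with constantly many strategies [1]. Michel and Scott [13] obtained a superpolynomial smoothed lower bound for max-cut, using moves of three vertices at once. In a discrete preference game agents move one at a time, but all edges share one metric.

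### Our Contribution

We fix $\alpha\in(1/2,1)$ and consider undirected, unweighted networks. Our first result is unconditional.

**Result 1** (Theorems 2 and 5). *For $k$ between a constant and a small power of $n$, every improving sequence has length $n^{O(k^2)}$. There are games and starting profiles from which every improving sequence needs $n^{\Omega(k^2)}$ moves to reach an equilibrium.*

Thus no rule for choosing moves converges in $f(k)\,n^{O(1)}$ steps, and a constant fraction of all $\binom k2$ distances contributes to the exponent. For algorithms that need not follow the dynamics, we identify exactly the assumption under which the same exponent is necessary.

**Result 2** (Theorems 3, 5 and 6). *Let the metric be part of the input. If generic local search with a $b$-bit objective requires time exponential in $b$ (Hypothesis E below), the optimal exponent for finding an equilibrium with $k$ strategies is $\Theta(k^2)$. If the hypothesis fails, the exponent is $o(k^2)$.*

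Noise in the metric reduces the exponent for the longest sequence from $k^2$ to $k$, and no further.

**Result 3** (Theorems 4 and 7). *Let $5\le k\le n^{1/20}$, and draw the distances independently from $[1,2]$ with densities at most $n^{1/20}$. With high probability, every improving sequence has length $n^{O(k)}$. On one network fixed in advance, with high probability some best-response sequence has length $n^{\Omega(k)}$.*

For $k=\lfloor n^{1/20}\rfloor$, this gives sequences of length $2^{n^{\Omega(1)}}$ even for uniformly random distances. Unlike Result 1, this lower bound is for an adversarial order of moves.

We borrow three ideas. Copies of a circuit that take turns computing successors appear in the reductions of Krentel [10] and Schäffer and Yannakakis [15]. Restricting strategies by auxiliary players is from [12]. Tuning a gain with sums of random numbers is used in [13], based on work of Lueker [14].

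## 2 Preliminaries

A game consists of a simple graph on $n$ players, a metric $d$ on $k\ge2$ strategies, and a preferred strategy $s_i$ for each player $i$. In profile $z$, player $i$ has cost
$$c_i(z)=\alpha\, d(s_i,z_i)+(1-\alpha)\sum_{j\sim i}d(z_i,z_j).$$
We fix a rational $\alpha\in(1/2,1)$ and write $\lambda=\alpha/(1-\alpha)$. Constants may depend on $\alpha$.

An *improving move* changes one player's strategy and strictly lowers her cost. It is a *best-response move* if the new strategy minimises her cost. An *equilibrium* is a profile with no improving move. Every move changes the potential
$$\Phi(z)=\alpha\sum_i d(s_i,z_i)+(1-\alpha)\sum_{\{i,j\}\in E}d(z_i,z_j)$$
by the change in the mover's cost [2].

Any assignment of distances in $[1,2]$ is a metric. A metric is *$\phi$-random* if its distances are independent and each has a density on $[1,2]$ bounded by $\phi$. The case $\phi=1$ is the uniform distribution.

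We use the generic problem of the class PLS [8] in the following form. An instance of **LocalOpt** consists of Boolean circuits $S:\{0,1\}^r\to\{0,1\}^r$ and $V:\{0,1\}^r\to\{0,\dots,2^b-1\}$, of total size $\ell\ge r,b$. A *solution* is a string $x$ with $V(S(x))\le V(x)$. Iterating $S$ finds one in time $2^b\ell^{O(1)}$.

**Hypothesis E.** *There is a $\delta>0$ such that no algorithm solves LocalOpt in time $2^{\delta b}\ell^{O(1)}$.*

Let $e(k)$ be the infimum of all $e$ such that some algorithm finds an equilibrium of every game $\mathcal I$ with $k$ strategies in time $O(|\mathcal I|^e)$. The input includes the rational distances, written in binary.

## 3 Hardness with Few Strategies

### 3.1 A reduction from local search

Our main step stores an objective of $K^2\log_2N$ bits using only $O(K)$ strategies.

**Theorem 1.** *There is a constant $c$ with the following property. Let $K,N\ge2$ and $k\ge cK$ be integers, and take a LocalOpt instance with $2^b\le N^{K^2}$. In time polynomial in $\ell$, $N$ and $k$, one can construct an unweighted game with $k$ strategies and distances in $[1,2]$, such that every equilibrium yields a solution in polynomial time.*

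We first give the reduction in a more permissive model, and then convert it to a discrete preference game.

In a *typed game*, each player has a type and chooses one of the *states* of that type. Different types have disjoint state sets, and adjacent players have different types. Each edge is charged a nonnegative integer *penalty* that depends only on the two states at its ends. A player's cost is the sum of the penalties on her edges, so a move is improving exactly when it lowers the total penalty. We also allow a penalty on a single state, by charging it to an edge to one extra player who has only one state.

**The circuit.** Put $D=N^K$, and arrange the base-$N$ digits of $V$ in $K$ *rows*:
$$V(x)=\sum_{\tau=1}^K V_\tau(x)D^{\tau-1},\qquad V_\tau(x)=\sum_{j=0}^{K-1}V_{\tau,j}(x)N^j .$$
Build a circuit with input $x$ and output $y=S(x)$ that also contains the following *special* gates for each row $\tau$.

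- For $0\le j<K$ and $1\le l<N$, a *digit gate* $(\tau,j,l)$ outputs 1 iff $V_{\tau,j}(y)\ge l$.
- A *flag gate* outputs 1 iff $\tau$ is the largest index with $V_\tau(x)\ne V_\tau(y)$.

All other gates, including the input and output gates, are *ordinary*. List the gates in topological order. By adding gates, we ensure that fan-in and fan-out are at most two, that every input gate is read by some gate, and that every special gate is immediately followed in the list by an ordinary gate. The number $m$ of gates is polynomial in $\ell,N,K$.

Take three copies $R_0,R_1,R_2$ of this circuit, called *registers*, with indices modulo 3. Turn each input gate of $R_i$ into an identity gate that reads the corresponding output gate of $R_{i-1}$.

**The players.** There are three kinds.

- Each gate is a player. She is either *asleep* or *awake*. An awake gate holds a *view*, with one bit for each incoming wire, and outputs her function of this view. An awake gate is also either *quiet* or *alarmed*.
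- Each register $R_i$ has a *mode* player $\mu_i$, with states *write* and *erase*.
- Each row $\tau$ has a *selector* $\sigma_\tau$, with states $*$ and $(i,f)$ for $i\in\mathbb Z_3$ and $f\in\{0,1\}$. In state $(i,f)$ she is *on* $R_i$.

A register is *empty* if all its gates are asleep, and *complete* if all are awake and quiet. If $\sigma_1$ is on $R_i$, we say that $R_{i+1}$ is *requested*. If $\sigma_1=*$, then $R_0$ is requested.

**The penalties.** Set
$$w=m+1,\qquad B=3w+K,\qquad u_\tau=(B+1)(D+1)^{\tau-1},\qquad F_\tau=Du_\tau .$$
Then
$$u_\tau=B+1+\sum_{\rho<\tau}F_\rho. \tag{1}$$
The *light* penalties are as follows.

- **Value.** If $\sigma_\tau$ is on $R_i$, charge $u_\tau N^j$ for each digit gate $(\tau,j,l)$ of $R_i$ that is awake with output 0.
- **Command.** For $\rho<\tau$, charge $F_\rho$ if $\sigma_\tau=(i,1)$ and $\sigma_\rho$ is on $R_{i-1}$.
- **Follow.** For $\tau>1$, charge 1 unless $\sigma_\tau$ and $\sigma_1$ are on the same register.
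- **Request.** Charge $w$ if $\mu_i$ writes and $R_i$ is not requested, or if $\mu_i$ erases and $R_i$ is requested.
- **Abort.** If $\mu_i$ writes, charge $2w$ for each alarmed gate of $R_i$.
- **Drive.** Charge 1 for each gate of $R_i$ that is asleep while $\mu_i$ writes, or awake while $\mu_i$ erases.

The follow and request penalties involving any one selector total at most $B$. Let $Q$ exceed the sum of all light penalties, as if all were charged at once. The *heavy* penalties are as follows.

- **Exception.** Charge $Q$ for each alarmed gate and each selector at $*$.
- **Check.** If $\sigma_\tau=(i,f)$, charge $2Q$ for each ordinary gate of $R_i$ that is asleep or alarmed. Also charge $2Q$ if the flag gate of row $\tau$ in $R_i$ is awake with output different from $f$.
- **Order.** Charge $4KQ$ for each awake, quiet gate whose predecessor in the list of her register is asleep.
- **Wire.** Charge $W$ for each wire with both ends awake on which the reader's view differs from the source's output. Here $W$ exceeds the sum of all penalties of the other kinds.

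Each penalty involves at most two players, and we join two players when some penalty involves both. All numbers have polynomial bit length.

**The types.** Each selector and each mode player has a type of her own. The graph induced on the gates has bounded degree, so we can colour it with $O(1)$ colours such that gates within distance two get different colours. The type of a gate records:

- her register, colour and Boolean function;
- the colour of each adjacent gate, and how the two are related by wires and by the list;
- whether she is ordinary, a flag gate or a digit gate, and in the last case the index $j$.

The type does *not* record the row $\tau$ or the threshold $l$. The row is not needed, because the only selector adjacent to a special gate of row $\tau$ is $\sigma_\tau$. Hence every penalty is determined by the states involved, and there are $O(K)$ states in total. The $K^2$ numbers $u_\tau N^j$ arise from pairs of these states.

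**Claim 1.** *Every equilibrium of the typed game has the following properties.*

*(a) No wire, order or check penalty is charged.*

*(b) Every register with a selector on it is complete. If some register is complete, no selector is at $*$.*

*(c) Suppose no selector is on $R_i$. If $R_i$ is not requested, it is empty. If $R_i$ is requested and $R_{i+1}$ is empty, then $R_i$ is complete.*

*Proof.* (a) A gate paying a wire penalty gains by falling asleep. A gate charged an order penalty gains by becoming alarmed, since this saves $4KQ$ and adds at most $Q+2KQ+2w<4KQ$. A selector paying a check penalty gains by moving to $*$, since this saves at least $2Q$ and adds less than $2Q$.

(b) Suppose a selector is on $R_i$. By (a), all ordinary gates of $R_i$ are awake and quiet. Each special gate immediately precedes an ordinary one, so it is awake too. No gate of $R_i$ is then alarmed, as she could become quiet, save $Q$ and add no penalty.

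A selector at $*$ can move to any complete register, with $f$ equal to the output of her flag gate there. This saves $Q$ and adds only light penalties.

(c) If $\mu_i$ erases, then $R_i$ is empty. Otherwise its last awake gate could fall asleep, which removes a drive penalty and adds nothing. If $\mu_i$ writes, then no gate of $R_i$ is alarmed. Otherwise switching to erase saves at least $2w$ and adds at most $w+m<2w$.

So in either case $R_i$ has no alarmed gate. Since $w>m$, it follows that $\mu_i$ writes exactly when $R_i$ is requested. This proves the first assertion.

Now suppose $R_i$ is requested and $R_{i+1}$ is empty. By (a) and the absence of alarms, the awake gates of $R_i$ form a prefix of the list. If some gate is asleep, consider the first one. All gates that read her are asleep. She can therefore wake up quietly, with a view that agrees with her awake sources. This removes a drive penalty and adds nothing, a contradiction. ∎

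**Claim 2.** *In every equilibrium of the typed game, some complete register has a solution as its input.*

*Proof.* Suppose not. Since no wire penalty is charged, a complete register $R_i$ holds a correct evaluation, with some input $x_i$ and output $y_i=S(x_i)$. By assumption $V(y_i)>V(x_i)$. If $R_{i-1}$ is also complete, then $x_i=y_{i-1}$. Hence the three registers cannot all be complete.

If no register is complete, all selectors are at $*$ and $R_0$ is requested. By Claim 1(c), $R_1$ is empty and so $R_0$ is complete, a contradiction. Thus for some $i$, the register $R_i$ is complete and $R_{i+1}$ is not.

We show that all selectors are on $R_i$. By Claim 1(b), we may assume that $R_{i-1}$ is complete, and every selector is on $R_{i-1}$ or $R_i$. The value penalty of $\sigma_\rho$ on $R_i$ is
$$u_\rho\bigl(D-1-V_\rho(y_i)\bigr),$$
and similarly on $R_{i-1}$. No selector is on $R_{i+1}$, so a selector on $R_i$ is never the target of a command.

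Let $\tau$ be the row flagged in $R_i$. Then $V_\tau(y_i)>V_\tau(y_{i-1})$, and the two values agree in all higher rows. We consider the selectors in turn.

1. If $\sigma_\tau$ were on $R_{i-1}$, moving to $(i,1)$ would save at least $u_\tau$ and add at most $B+\sum_{\rho<\tau}F_\rho$. This is improving by (1). So $\sigma_\tau$ is on $R_i$, and by Claim 1(a) her state is $(i,1)$.
2. If $\sigma_\rho$ with $\rho<\tau$ were on $R_{i-1}$, moving to $(i,0)$ would save $F_\rho$ and add at most $(D-1)u_\rho+B<F_\rho$. So these selectors are on $R_i$. Together with the first case, this puts $\sigma_1$ on $R_i$.
3. If $\sigma_\rho$ with $\rho>\tau$ were on $R_{i-1}$, moving to $(i,0)$ would keep her value penalty, remove her follow penalty, and add nothing.

So all selectors are on $R_i$, and $R_{i+1}$ is requested. By Claim 1(c), $R_{i+2}$ is empty and hence $R_{i+1}$ is complete, a contradiction. ∎

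It remains to remove the types. We use auxiliary players as in [12]. Call a profile *proper* if each auxiliary player uses her preferred strategy and each original player uses a state of her own type.

**Claim 3.** *A typed game with $\kappa$ states can be converted in polynomial time into an unweighted discrete preference game with any given number $k>\kappa$ of strategies and distances in $[1,2]$. Every equilibrium is proper, and the improving moves from a proper profile are exactly those of the typed game.*

*Proof.* The strategies are the states and $k-\kappa$ further points. One of the further points is preferred by all $n'$ original players. Let $\Gamma$ exceed every edge penalty. Two states with penalty $\gamma$ are placed at distance $1+\gamma/\Gamma$, and all remaining pairs of distinct points at distance 1.

For each original player and each state $a$ of her type, attach $M=\lceil 2n'+\lambda\rceil+1$ auxiliary leaves that prefer $a$. Since $\alpha>1/2$, the triangle inequality shows that $a$ is the unique best response of such a leaf.

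Suppose the leaves use their preferred strategies, and consider an original player with $q$ states. Each of these states costs her at most $\alpha+(1-\alpha)(M(q-1)+2n')$. Every other strategy costs at least $(1-\alpha)Mq$, which is larger.

Finally, adjacent original players have different types. So in a proper profile, an original player's cost is a constant plus $(1-\alpha)/\Gamma$ times her cost in the typed game. ∎

Claims 2 and 3 prove Theorem 1.

### 3.2 Lower bounds for dynamics and algorithms

**Theorem 2.** *There are constants $k_0$ and $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all $k_0\le k\le n^\varepsilon$. There is an unweighted game with $n$ players, $k$ strategies and distances in $[1,2]$, and a profile from which every improving sequence that ends in an equilibrium has $n^{\Omega(k^2)}$ moves.*

*Proof.* Let $K=\lfloor k/c\rfloor$, $N=\lceil n^\varepsilon\rceil$ and $b=\lfloor K^2\log_2N\rfloor$. Apply Theorem 1 to $V(x)=x$ and $S(x)=\min(x+1,2^b-1)$ on $b$-bit integers. The game has $N^{O(1)}$ players, which is at most $n$ for small $\varepsilon$. Pad it with isolated players. By Claim 3, it suffices to study the typed game.

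Start with $R_0$ holding the correct evaluation on input 0, the other registers empty, and all selectors on $R_0$ with the correct flags. The modes are arbitrary. The total penalty is less than $Q$ and only decreases, so no heavy penalty is ever charged. Hence at all times the selectors are on complete registers, and all complete registers hold correct evaluations.

Consider the largest input held so far by a complete register. We show that a move raises it by at most one.

A register that is complete both before and after a move keeps its input, since every input gate has a reader whose view would otherwise be wrong. Suppose instead that the move completes a register, with input $x'$. Another register, with input $x$, is complete both before and after the move. Any two registers are consecutive, so $x'=S(x)$ or $x=S(x')$. In both cases $x'\le x+1$.

The only solution is $2^b-1$. By Claim 2, reaching an equilibrium takes at least $2^b-1=n^{\Omega(k^2)}$ moves. ∎

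**Theorem 3.** *Under Hypothesis E, $e(k)=\Omega(k^2)$. In particular, no algorithm finds equilibria of unweighted games in time $f(k)\,|\mathcal I|^{o(k^2)}$, for any function $f$.*

*Proof.* Fix a large $k$, and an algorithm with running time $O(|\mathcal I|^e)$ on games with $k$ strategies. Given a LocalOpt instance, apply Theorem 1 with $K=\lfloor k/c\rfloor$ and $N=\lceil2^{b/K^2}\rceil$. For a constant $c'$ independent of $k$, this solves the instance in time
$$O\bigl((\ell N)^{c'(e+1)}\bigr)=2^{c'(e+1)b/K^2}\,\ell^{O(1)}.$$
Hypothesis E forces $c'(e+1)>\delta K^2$. ∎

### 3.3 A lower bound for random metrics

The construction above depends on exact relations among the distances. A random metric has no such relations, so we need a different source of cancellation. We arrange for many players to see the same *number* of neighbours at each strategy.

**Theorem 4.** *Let $n$ be sufficiently large, let $5\le k\le n^{1/20}$, and put $m=\lfloor(k-1)/2\rfloor$. There is an unweighted network on $n$ players, with preferred strategies, for which the following holds. For every $\phi$-random metric with $\phi\le n^{1/20}$, with probability at least $1-n^{-1/20}$ the game has a sequence of at least $n^{m/20}-5$ best-response moves.*

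Put $N=\lceil n^{1/20}\rceil\ge10$, $X=N^{12}$ and $\eta=N^{-3m}$. We need two facts about random sums.

**Claim 4.** *Let $J_1,\dots,J_m$ be independent with densities at most $\phi\le N$. Suppose that $|J_j|\le2$ for $j<m$, and $2\le|J_m|\le4$. With probability at least $1-9N^{-3}$, both of the following hold.*

*(a) The numbers $\langle r,J\rangle$, for $r\in\{0,\dots,N-1\}^m$, are pairwise more than $\eta$ apart.*

*(b) For every real $H$, there is $h\in\mathbb Z^m$ with $|h_j|\le X$ for $j<m$ and $|H+\langle h,J\rangle|<\eta$.*

*Proof.* There are fewer than $(2N)^m$ nonzero differences $r-r'$, and each $\langle r-r',J\rangle$ has density at most $\phi$. As $m\ge2$, (a) fails with probability at most $2\phi\eta(2N)^m\le8N^{-3}$.

For (b), condition on $L=|J_m|$ and put $\theta_j=J_j/L$. Let $\psi(x)=\max(0,1-4\|x\|/\eta)$, where $\|x\|$ is the distance to the nearest integer. The Fourier coefficients $a_q$ of this triangular function are nonnegative and sum to $\psi(0)=1$, and $a_0=\eta/4$.

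Choose $h_1,\dots,h_{m-1}$ independently, each as the difference of two independent uniform elements of $\{1,\dots,X\}$. The function $F(x)=\mathbb E\,e^{2\pi \mathrm i h_1x}$ is nonnegative, has period 1, and satisfies $\int_0^1F=1/X$. For every real $x$,
$$\mathbb E_h\,\psi\Bigl(x+\sum_{j<m}h_j\theta_j\Bigr)\ge\frac\eta4-Z,\qquad\text{where } Z=\sum_{q\ne0}a_q\prod_{j<m}F(q\theta_j).$$
Each $\theta_j$ lies in $[-1,1]$ and has density at most $4\phi$. So for $q\ne0$, the density of $q\theta_j \bmod 1$ is at most $8\phi$. By independence,
$$\mathbb E Z\le(8\phi/X)^{m-1}\le N^{-10(m-1)}.$$
Markov's inequality gives $\Pr[Z\ge\eta/4]\le4N^{10-7m}\le N^{-3}$.

If $Z<\eta/4$, take $x=H/L$. Some choice of $h$ then has $\|x+\sum_{j<m}h_j\theta_j\|<\eta/4$. Multiplying by $L\le4$ and choosing the integer $h_m$ gives (b). ∎

*Proof of Theorem 4.* Name $2m+1$ of the strategies $o$ and $0_j,1_j$ for $j\in[m]$. Everyone prefers $o$. An *active* player of type $j$ will move only between $0_j$ (*down*) and $1_j$ (*up*). Define
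$$g_j(a)=d(0_j,a)-d(1_j,a),\qquad J_{jj'}=g_j(1_{j'})-g_j(0_{j'}).$$
Her gain from moving up, divided by $1-\alpha$, is $\lambda g_j(o)$ plus the sum of $g_j$ over her neighbours' strategies.

For fixed $j$, the entries of $J_j=(J_{jj'})_{j'\in[m]}$ involve disjoint sets of distances. They satisfy the assumptions of Claim 4, with $J_{jj}=2d(0_j,1_j)$ as the last coordinate. With probability at least $1-m(9N^{-3}+N^{-2})\ge1-1/N$, for every $j$ both conclusions of the claim hold and
$$d(0_j,1_j)\le2-N^{-3}. \tag{2}$$
We assume this from now on.

**Active players.** There are five layers, indexed by $p\in\mathbb Z_5$. For $\tau,j\in[m]$, layer $p$ has a group $G(p,\tau,j)$ of $2N$ players of type $j$. It also has a group $G(p,0,j)$ of $2mN$ players of type $j$. Thus each layer has $A=4mN$ players of each type.

For $\tau\ge1$, join every player of $G(p,\tau,j)$ to every player of type $\tau$ in layers $p-1$ and $p-2$. The graph is simple, and no edge lies within a layer.

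Let $r\in\{0,\dots,N-1\}^{m\times m}$. A layer is *low with matrix $r$* if exactly $r_{\tau j}$ players of $G(p,\tau,j)$ are up for each $\tau\ge1$, and exactly $mN-\sum_\tau r_{\tau j}$ players of $G(p,0,j)$ are up. It is *high with matrix $r$* if the same numbers of players are down. We use two consequences.

- A low layer can become high with any matrix using only upward moves. A high layer can become low with any matrix using only downward moves.
- A low layer and a high layer together have exactly $A$ players up and $A$ players down of each type.

**Frozen players.** A *frozen neighbour* of an active player is one member of a private clique of $\lceil\lambda\rceil+2$ players, all at the same point. By the triangle inequality, no member of this clique has an improving move, whatever the active player does. Each player of $G(p,\tau,j)$ receives these frozen neighbours:

- *Padding:* $A$ at each of $0_{\tau'}$ and $1_{\tau'}$, for every $\tau'\in[m]\setminus\{\tau\}$.
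- *Tuning:* $X+h_{jj'}$ at $1_{j'}$ and $X-h_{jj'}$ at $0_{j'}$, for every $j'\in[m]$. For $j'=j$, use $4mX$ in place of $X$. The integers $h_{jj'}$ are chosen below.
- *Anchors:* $M$ at each of $0_j$ and $1_j$. Here $M=\lceil2N^3(\Delta'+\lambda)\rceil+1$, and $\Delta'=O(N^{13})$ bounds the number of her other neighbours.

The integers $h_{jj'}$ affect only the starting profile, so the network does not depend on the metric. It has $O(N^{19})\le n$ players, and we pad it with isolated ones. By (2) and the choice of $M$, both $0_j$ and $1_j$ are strictly better for an active player of type $j$ than every other strategy. Hence an improving move between them is a best-response move.

Define
$$H_j=\lambda g_j(o)+(A+2N+X)\sum_{j'\ne j}\bigl(g_j(0_{j'})+g_j(1_{j'})\bigr)+\sum_{j'}h_{jj'}J_{jj'}.$$
By Claim 4(b), we can choose the $h_{jj'}$ so that $|H_j|<\eta$ and $|h_{jj'}|\le X$ for $j'\ne j$. The terms other than $h_{jj}J_{jj}$ total at most $\lambda+6mX$ in absolute value. As $J_{jj}\ge2$, we get $|h_{jj}|\le4mX$, so all numbers of tuning neighbours are nonnegative.

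**The sequence.** For each $j$, list $\{0,\dots,N-1\}^m$ as $r_j^0,r_j^1,\dots$ in increasing order of inner product with $J_j$. Let $r^t$ be the matrix with rows $r_1^t,\dots,r_m^t$.

Initially, layer $t\in\{0,\dots,4\}$ has matrix $r^t$, and is high for even $t$ and low for odd $t$. In phase $t=5,\dots,N^m-1$, layer $p=t\bmod5$ changes to matrix $r^t$. For even $t$ it goes from low to high by upward moves. For odd $t$ it goes from high to low by downward moves. Every phase contains at least one move.

Consider a player of type $j$ who moves in phase $t$. One of the layers $p-1,p-2$ is high and the other is low. Her neighbours in these layers, together with her padding, therefore put exactly $A$ players at each of the $2m$ points $0_{j'},1_{j'}$. This holds whichever group she belongs to.

Her remaining active neighbours are the groups $G(p+1,j,j')$ and $G(p+2,j,j')$, which were last set at times $t-4$ and $t-3$. For each $j'$, they put $2N+e_{j'}$ players at $1_{j'}$ and $2N-e_{j'}$ at $0_{j'}$, where $e=(-1)^t(r_j^{t-3}-r_j^{t-4})$.

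Since $g_j(0_j)+g_j(1_j)=0$, the gain of her move, divided by $1-\alpha$, is
$$(-1)^t\bigl(H_j+\langle e,J_j\rangle\bigr)=\langle r_j^{t-3}-r_j^{t-4},J_j\rangle+(-1)^tH_j .$$
The first term on the right exceeds $\eta$ by Claim 4(a), and $|H_j|<\eta$. So every move is improving, and there are $N^m-5$ phases. ∎

## 4 Algorithms and Matching Upper Bounds

### 4.1 Arbitrary metrics

The upper bound replaces the distances by small integers, in the spirit of [4, 5]. We use Cramer's rule directly, since the bound of [4] would lose the exponent.

**Theorem 5.** *In an unweighted game of maximum degree $\Delta$, every improving sequence has length at most $n(pR)^{p+1}$, where $p=k(k-1)$ and $R=\Delta+1$. This is $n^{O(k^2)}$ for $k\le n$, and hence $e(k)=O(k^2)$.*

*Proof.* For each pair of distinct strategies, count the players whose preferred and current strategies form this pair. Also count the edges whose ends use this pair. These counts form a vector $\chi(z)\in\mathbb Z_{\ge0}^p$, whose entries sum to at most $nR$. We have $\Phi(z)=\langle\chi(z),\omega\rangle$ for a positive vector $\omega$, and a move changes each entry of $\chi$ by at most $R$.

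Consider the polyhedron
$$P=\{v\in\mathbb R^p:\ \langle a,v\rangle\ge1\text{ for all }a\in\mathbb Z^p\text{ with }\|a\|_\infty\le R\text{ and }\langle a,\omega\rangle>0\}.$$
It contains a large multiple of $\omega$. It lies in the positive orthant, because the unit vectors are among the $a$. Hence it has a vertex.

By Cramer's rule, clearing the denominators of a vertex gives an integer point $v\in P$ with entries at most $p!\,R^p$. Then $\Psi(z)=\langle\chi(z),v\rangle$ is an integer between 0 and $n(pR)^{p+1}$, and every improving move decreases it. ∎

The dependence on the degree is also tight. For large $\Delta\le n$ and $k\le\Delta^\varepsilon$ above a suitable constant, take $\lfloor n/\Delta\rfloor$ disjoint copies of the $\Delta$-player game from Theorem 2. They need $n\Delta^{\Omega(k^2)}$ moves.

We now show that the assumption in Theorem 3 is necessary.

**Theorem 6.** *If Hypothesis E fails, then $e(k)=o(k^2)$.*

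*Proof.* We use two known results. Integer programs with $p$ variables and input length $L$ can be solved in time $f(p)L^{O(1)}$, with an absolute constant in the exponent [9, 11]. A vertex of a nonempty pointed rational polyhedron can be found in polynomial time from a separation oracle and a bound on the bit length of each defining inequality [6].

Fix $k$, and assume $n\ge k$, since otherwise there are only constantly many profiles. Separation for $P$ is an integer program in the $p$ entries of $a$. So the vector $v$ above can be computed in time $O(|\mathcal I|^{c_1})$, with $c_1$ independent of $k$.

Let bit strings encode profiles, decoding invalid strings as a fixed profile. Let $S$ make an improving move if there is one, and otherwise return its input. Put $V=n(pR)^{p+1}-\Psi$. The solutions of this LocalOpt instance are exactly the equilibria. It has $b\le c_2k^2\log_2n$ and size $O(|\mathcal I|^{c_2})$, with $c_2$ independent of $k$.

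If Hypothesis E fails, then for every $\delta>0$ some algorithm solves LocalOpt in time $O(2^{\delta b}\ell^{C(\delta)})$. Hence $e(k)\le c_2\delta k^2+c_2C(\delta)+c_1$. Letting $k\to\infty$ and then $\delta\to0$ proves the theorem. ∎

### 4.2 Random metrics

**Theorem 7.** *For a $\phi$-random metric, with probability at least $1-1/n$, every improving sequence in every unweighted $n$-player game on that metric has length $O(\phi k^3n^{k+3})$.*

*Proof.* The gain of a move is determined by the mover's old, new and preferred strategies, and by the number of her neighbours at each strategy. So all gains come from at most $k^3n^k$ linear forms in the distances.

Their coefficients are integer combinations of $\alpha$ and $1-\alpha$. Each nonzero coefficient therefore has absolute value at least a constant $\beta>0$, and each nonzero form has density at most $\phi/\beta$. By a union bound, with probability at least $1-1/n$, no form takes a value in $(0,\beta/(\phi k^3n^{k+1}))$. Since $0\le\Phi\le2n^2$, the bound follows. ∎

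## Conclusion

On unweighted networks, the number of strategies governs the convergence time. The exponent is quadratic in $k$ in the worst case and linear in $k$ for random distances. Improving the quadratic exponent by any algorithm is equivalent to a subexponential algorithm for generic local search.

Two questions remain. Theorem 4 chooses the order of moves adversarially, and we do not prove that every order is slow on a random metric. Also, the metrics in Theorem 1 have no geometric structure, and the right exponent for $k$ points in a space of fixed dimension is open.

## References

1. S. Boodaghians, R. Kulkarni and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280.
2. F. Chierichetti, J. Kleinberg and S. Oren. On discrete preferences and coordination. *J. Comput. Syst. Sci.* 93:11–29, 2018.
3. M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* 13(2), 2017.
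4. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7:49–65, 1987.
5. R. Ganian, H. P. Hoang, C. Komusiewicz and N. Morawietz. A parameterized-complexity framework for finding local optima. arXiv:2601.00560.
6. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.
7. T. Ishizuka and N. Kamiyama. On finding pure Nash equilibria of discrete preference games and network coordination games. arXiv:2207.01523.
8. D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.* 37:79–100, 1988.
9. R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12:415–440, 1987.
10. M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19:742–749, 1990.
11. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8:538–548, 1983.
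12. P. R. Lolakapuri, U. Bhaskar, R. Narayanam, G. R. Parija and P. S. Dayama. Computational aspects of equilibria in discrete preference games. *IJCAI*, 2019. arXiv:1905.11680.
13. L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.
14. G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12:51–62, 1998.
15. A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20:56–87, 1991.
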